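\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathcal T}
\newcommand{\V}{\mathcal V}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title[Depth and Size of Bisection Grids for Jump Coefficients]
{The Depth and Size of Bisection Grids for Elliptic Equations with Jump Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how deep and how large a bisection grid must be for linear finite elements to reach an accuracy $\delta$ on a scalar diffusion problem. The coefficient is any positive function that is constant on the elements of a fixed initial grid, and the boundary data are homogeneous. The weighted $H^1$ error is measured relative to weighted $L^2$ norms of the solution and the source. Up to constants independent of the coefficient, the required number of generations is $\alpha^{-1}\log(1+\alpha\delta^{-2})$. Here $\alpha$ is the smallest singular exponent at the vertices (2D) or edges (3D), capped at $1/4$. In 2D, $O(\delta^{-2})$ elements suffice whatever the jumps are. In 3D, the logarithm of the required number of elements is comparable to the depth. If the initial grid admits a checkerboard coefficient, the worst-case energy error with $N$ optimally chosen elements has the exact order $N^{-1/2}$ in 2D and $(\log N)^{-1/2}$ in 3D.
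\end{abstract}

\maketitle

\section{Introduction}

This article concerns the size of the bisection grids on which elliptic problems with large coefficient jumps have to be solved. The model problem is
\begin{equation}\label{eq:model}
-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_D,\qquad
a\,\partial_nu=0\ \text{ on }\partial\Omega\setminus\Gamma_D .
\end{equation}
Here $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded Lipschitz polytope with a fixed conforming triangulation $\T_0$. The set $\Gamma_D$ is a nonempty union of closed boundary faces of $\T_0$, and $f\in L^2(\Omega)$. The coefficient $a$ takes an arbitrary positive value on each element of $\T_0$. We assume nothing about the arrangement of these values or about the jump $J(a)=\max a/\min a$.

Extending \cite{XZ}, Chen, Holst, Xu and Zhu \cite{CHXZ} constructed local BPX and $V$-cycle preconditioners for \eqref{eq:model} on bisection grids. They bounded the effective condition number by $CL^2$, where $C$ is independent of $a$ and the depth $L\eqsim|\log h_{\min}|$ is the number of generations in the grid. On a given grid this estimate does not see the coefficient. The grid, however, is refined in order to resolve singularities that the coefficient creates. This leads to the following question: \emph{how large must the depth $L$ and the number of elements $N$ be for a prescribed accuracy, if no constant may depend on $a$?}

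For a fixed coefficient much is known. The singularities are described in \cite{Kel,NS}. In two dimensions, graded grids recover the rate $N^{-1/2}$ \cite{GM,LMN}, and adaptive algorithms attain the best available rate \cite{CKNS}. The shape of the adaptive grids for Kellogg's benchmark is analyzed in \cite{Zha}. In three dimensions, isotropic grading recovers $N^{-1/3}$ if the edge exponents exceed $1/3$ \cite{ASW}. These rate estimates do not track the dependence of their constants on $a$.

Regularity that is uniform in the jump is known for smooth interfaces \cite{CGH,HZ}. The singular exponents in the plane are at least $1/4$ if the coefficient is quasi-monotone \cite{DSW,Pet}. Without that condition they can be as small as $J(a)^{-1/2}$. Robust localization of the conforming best error then fails \cite{TV}, and so do local error estimators \cite{Li}. For discontinuous elements there are robust estimates in terms of local Sobolev norms of the solution \cite{CHZ}, but these norms remain to be bounded by the data. We know of no earlier convergence rate that holds uniformly over all coefficients.

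In this article we answer the question for every coefficient. Let $\alpha$ be the smallest singular exponent at the vertices ($d=2$) or edges ($d=3$) of $\T_0$, capped at $1/4$. Let $\delta$ be a small tolerance for the weighted $H^1$ error, relative to $\|a^{1/2}u\|_{L^2}+\|a^{-1/2}f\|_{L^2}$. Theorem~\ref{th:main} shows that the necessary and sufficient depth and size satisfy
\[
L\eqsim\frac1\alpha\log\Big(1+\frac{\alpha}{\delta^2}\Big),\qquad
N\eqsim\delta^{-2}\ \ (d=2),\qquad \log N\eqsim L\ \ (d=3).
\]
Suppose in addition that some interior vertex ($d=2$) or interior edge ($d=3$) belongs to at least four elements of $\T_0$. Then the relative energy error, in the worst case over $a$ and $f$, has the following exact orders (Theorem~\ref{th:worst}).
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c||c|c|c|}
\hline
 & uniform grid & best grid chosen before $a$ & best grid for $a$ and $f$\\
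\hline\hline
$d=2$ & $(\log N)^{-1/2}$ & $(N/\log N)^{-1/2}$ & $N^{-1/2}$\\
\hline
$d=3$ & $(\log N)^{-1/2}$ & $(\log N)^{-1/2}$ & $(\log N)^{-1/2}$\\
\hline
\end{tabular}
\end{center}
In the plane, the jumps therefore cost only a bounded factor in $N$, although they can force $L\eqsim N$. In space, no bisection strategy has a better worst-case order than uniform refinement. The cause lies at the edges: if all edge exponents stay above a fixed $\beta>1/3$, then the rate $N^{-1/3}$ holds uniformly, whatever happens at the vertices (Theorem~\ref{th:3d}).

The key ingredient is Theorem~\ref{th:log}. Near a vertex in 2D or an edge in 3D, it shows that the angular oscillation of $u$ has bounded energy with the extra weight $|\log r|$, uniformly in $a$. Several classical devices enter the proofs. We use weighted identities of Caccioppoli--Agmon type \cite{Agm}, Kondrat'ev's dyadic localization \cite{Kon}, and grid construction by thresholding as in \cite{GM}. The logarithmic cut-off is the capacity test function familiar from the counterexamples in \cite{Osw,Xu}.

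Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:reg} proves the weighted estimates, and Section~\ref{sec:upper} turns them into error bounds. Section~\ref{sec:lower} contains the lower bounds. In Section~\ref{sec:main} we combine the two and return to the multilevel preconditioners.

We write $x\lesssim y$ for $x\le Cy$, and $x\eqsim y$ for $x\lesssim y\lesssim x$. Unless stated otherwise, all constants depend only on the labeled grid $\T_0$ and on $\Gamma_D$.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and Problem}
Let $H^1_D$ be the space of functions in $H^1(\Omega)$ that vanish on $\Gamma_D$. We use the forms
\[
(u,v)_{0,a}=\int_\Omega auv,\qquad (u,v)_{1,a}=\int_\Omega a\nabla u\cdot\nabla v,
\]
the induced norms $\|\cdot\|_{0,a}$ and $|\cdot|_{1,a}$, and $\|v\|_{1,a}^2=\|v\|_{0,a}^2+|v|_{1,a}^2$. The Hessian $\nabla^2$ is always taken separately on each element of $\T_0$. With $g=f/a$, the solution $u\in H^1_D$ of \eqref{eq:model} satisfies
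\begin{equation}\label{eq:weak}
(u,v)_{1,a}=(g,v)_{0,a}\qquad\text{for all }v\in H^1_D .
\end{equation}
Its size is measured by
\[
\|u\|_*=\|u\|_{0,a}+\|g\|_{0,a}.
\]
The choice $v=u$ in \eqref{eq:weak} gives $\|u\|_{1,a}\le\|u\|_*$.

\subsection{Bisection Grids}
We use newest vertex bisection, or its three-dimensional version, with a compatible labeling of $\T_0$. Let $\mathbb T$ be the set of conforming grids obtained in this way. The following properties are proved in \cite{BDD,Ste}.

\smallskip
\noindent\textbf{(B1) Shape Regularity.} The elements are uniformly shape regular. An element $\tau$ of generation $k$ has diameter $h_\tau\eqsim2^{-k/d}$.

\smallskip
\noindent\textbf{(B2) Uniform Refinements.} The elements of generation $k$ form a conforming grid $\overline\T_k$.

\smallskip
\noindent\textbf{(B3) Completion.} Starting from $\T_0$, repeatedly mark some elements and pass to the coarsest conforming refinement in which they are bisected. Then $\#\T-\#\T_0$ is bounded by a constant times the total number of marked elements.

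\smallskip
The \emph{depth} $L(\T)$ is the largest generation in $\T$, and the \emph{size} is $N(\T)=\#\T$. Clearly $L(\T)\le N(\T)\lesssim2^{L(\T)}$. Let $\V(\T)\subset H^1_D$ be the linear finite element space, $u_\T$ the Galerkin solution, and $h$ the mesh size function.

A function $y\in H^1_D$ that belongs to $H^2(T)$ for every $T\in\T_0$ is continuous on $\overline\Omega$. Elementwise estimates for its nodal interpolant give
\begin{equation}\label{eq:interp}
\inf_{v\in\V(\T)}\|y-v\|_{1,a}\lesssim\|h\nabla^2y\|_{0,a}.
\end{equation}

\begin{definition}
For $\T\in\mathbb T$ let
\[
\err(a,\T)=\sup_{f\ne0}\ \inf_{v\in\V(\T)}\frac{\|u-v\|_{1,a}}{\|u\|_*}.
\]
We denote by $L(a,\delta)$ the least depth, and by $N(a,\delta)$ the least size, of a grid $\T\in\mathbb T$ with $\err(a,\T)\le\delta$.
\end{definition}

\begin{remark}
We always have $|u-u_\T|_{1,a}\le\err(a,\T)\|u\|_*$. Call a maximal face-connected union of initial elements with the same coefficient a subdomain, and call it floating if it has no face on $\Gamma_D$. Suppose that $u$ has mean zero on each of the $m_0$ floating subdomains, that is, $u$ lies in the space $\widetilde H^1_D$ of \cite{CHXZ}. Then the Poincar\'e--Friedrichs inequality gives $\|u\|_*\eqsim\|a^{-1/2}f\|_{L^2}$. If $m_0=0$, the same inequality gives
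\[
\err(a,\T)\eqsim\sup_{f\neq0}\,|u-u_\T|_{1,a}\big/\|a^{-1/2}f\|_{L^2}.
\]
\end{remark}

\subsection{Ridges and Singular Exponents}
A \emph{ridge} is a $(d-2)$-simplex of $\T_0$, that is, a vertex in 2D or an edge in 3D. Let $\Sigma$ be the union of all ridges, and put
\[
r(x)=\operatorname{dist}(x,\Sigma),\qquad t=-\log r .
\]
In 3D, let $R(x)$ be the distance from $x$ to the vertices of $\T_0$. In 2D, put $R=1$.

About a ridge $E$ we use cylindrical coordinates $(r,\theta,z)$ with $0<z<|E|$, where $z$ is absent in 2D. Let $b_E=c_0z(|E|-z)$ in 3D and $b_E=c_0$ in 2D. Let $W_E$ be the open body of revolution of radius $b_E$, and set
\[
U_E=W_E\cap\Omega,\qquad U_E'=U_E\cap\{r<b_E/2\},\qquad U_E''=U_E\cap\{r<b_E/4\}.
\]
We fix $c_0$ so small that $b_E<1$, the sets $W_E$ are disjoint, $W_E$ meets only simplices of $\T_0$ that contain $E$, and the two meanings of $r$ agree on $W_E$. Then $R\eqsim b_E$ on $W_E$. Moreover $r\lesssim R$ on $\Omega$, and $r\eqsim R$ on $\Omega\setminus\bigcup_EU_E''$.

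On $U_E$ the angle ranges over a circle or an interval $S_E$, and $a=a(\theta)$. Consider the eigenvalue problem
\[
\int_{S_E}a\mu'\nu'\,d\theta=\lambda^2\int_{S_E}a\mu\nu\,d\theta\qquad\text{for all }\nu,
\]
where $\mu,\nu\in H^1(S_E)$ vanish at the end points that correspond to Dirichlet faces. Let $\mu_k$ be its eigenfunctions, orthonormal for the weight $a$, and let $\lambda_k\ge0$ be the corresponding values. The positive $\lambda_k$ are the \emph{exponents} of $E$. We define
\[
\alpha=\alpha(a)=\min\big(\{1/4\}\cup\{\text{exponents of all ridges}\}\big).
\]

For $v=\sum_kv_k(r,z)\mu_k(\theta)$, Parseval's identity reads
\begin{equation}\label{eq:parseval}
\int_{S_E}av^2\,d\theta=\sum_kv_k^2,\qquad
\int_{S_E}a|\nabla v|^2\,d\theta=\sum_k\Big(|\nabla v_k|^2+\frac{\lambda_k^2}{r^2}v_k^2\Big).
\end{equation}
For $\beta>0$, let $\Pi_\beta v$ be the sum of the terms with $\lambda_k\ge\beta$. Let $P_E=I-\Pi_\alpha$. This is the weighted angular mean if $E\not\subset\Gamma_D$, and zero otherwise.

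By \eqref{eq:parseval}, these projections are orthogonal for both forms, also after insertion of any weight that depends only on $(r,z)$. They preserve the Dirichlet condition. They also preserve $H^1$, because the axis is removable. Testing \eqref{eq:weak} with $\Pi_\beta v$ therefore gives
\begin{equation}\label{eq:local}
(\Pi_\beta u,v)_{1,a}=(\Pi_\beta g,v)_{0,a}
\end{equation}
for all $v\in H^1_D$ supported in a compact subset of $W_E$. We write $w_E=u-P_Eu=\Pi_\alpha u$.

We say that $\T_0$ \emph{admits a checkerboard} if some ridge $E_0\not\subset\partial\Omega$ lies in at least four elements. In that case we choose two nonadjacent elements around $E_0$. The coefficient $a_\varepsilon$ equals $1$ on these two and $\varepsilon\in(0,1]$ elsewhere.

\begin{lemma}\label{lm:exp}
We have $\alpha(a)\ge\frac14J(a)^{-1/2}$, and each ridge has at most $\#\T_0$ exponents in $(0,1]$, counted with multiplicity. If $\T_0$ admits a checkerboard, then $\alpha(a_\varepsilon)\eqsim\sqrt\varepsilon$, and every $\lambda\in(0,1]$ is an exponent of $E_0$ for some $\varepsilon$.
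\end{lemma}

\begin{proof}
For $a=1$ all exponents are at least $1/4$, so the first claim follows from the min-max principle. Each element occupies an arc of $S_E$ of length less than $\pi$. The Rayleigh quotient thus exceeds $1$ on functions with mean zero on every arc, which gives the second claim.

For $a_\varepsilon$, consider the functions that are constant on the two chosen arcs and linear in between. They form a two-dimensional space on which the Rayleigh quotient is $\lesssim\varepsilon$. Hence the first exponent of $E_0$ is $\lesssim\sqrt\varepsilon$. It is continuous in $\varepsilon$ and equals $1$ for $\varepsilon=1$.
\end{proof}

Our estimates are expressed through
\[
\Phi(s)=\frac{\alpha}{e^{\alpha s}-1},\qquad
\ell(\alpha,\delta)=\frac1\alpha\log\Big(1+\frac\alpha{\delta^2}\Big).
\]
The function $\Phi$ is decreasing, and $\Phi(\ell(\alpha,\delta))=\delta^2$. For $s>0$, $K\ge1$ and $0<\delta\le1/2$, elementary calculus gives
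\begin{gather}
s^{-1}e^{-\alpha s}\le\Phi(s)\le s^{-1}e^{-\alpha s/2},\qquad \Phi(Ks)\le\Phi(s)/K,\label{eq:Phi}\\
|\log\delta|\lesssim\ell(\alpha,\delta)\le\delta^{-2},\qquad \ell(\alpha,\delta/K)\le K^2\ell(\alpha,\delta).\label{eq:ell}
\end{gather}

\section{Weighted Regularity}\label{sec:reg}

Since $\alpha$ can be arbitrarily small, no fixed power of $r$ can be gained at the ridges. In this section we show that a logarithm can be gained. Here and in Section~\ref{sec:upper}, solutions are normalized by $\|u\|_*=1$.

\subsection{Technical Lemmas}
Let $\zeta\in C^{1,1}$ have a gradient that is tangential to all faces of $\T_0$. Test \eqref{eq:weak} with $\zeta u$, and integrate $\frac12\nabla(u^2)\cdot\nabla\zeta$ by parts on each element. No boundary terms occur, so for every coefficient
\begin{equation}\label{eq:id}
\int a\zeta|\nabla u|^2=\int a\zeta gu+\frac12\int au^2\Delta\zeta .
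\end{equation}
By \eqref{eq:local}, the same identity holds for $\Pi_\beta u$ and $\Pi_\beta g$ if $\zeta=\zeta(r,z)$ has compact support in $W_E$.

We need two cut-off functions. In 3D and for small $\rho>0$, let $\xi_\rho\in[0,1]$ be a smooth function of $R$ with
\[
\xi_\rho=0\ \text{ for }R\le\rho,\qquad \xi_\rho=1\ \text{ for }R\ge2\rho,\qquad |\nabla^j\xi_\rho|\lesssim R^{-j}\quad(j=1,2).
\]
In 2D put $\xi_\rho=1$. On $W_E$ let $\chi=\xi_\rho\,\chi_0(r/b_E)$, where $\chi_0\in[0,1]$ is smooth, equals $1$ on $[0,1/2]$, and vanishes on $[3/4,\infty)$. The function $\chi$ is smooth, independent of $\theta$, and compactly supported in $W_E$. It tends to $1$ on $U_E'$ as $\rho\to0$. Since $\partial_r\chi=0$ on the axis,
\begin{equation}\label{eq:chi}
|\nabla\chi|^2+|\nabla^2\chi|+r^{-1}|\partial_r\chi|\lesssim R^{-2}\qquad\text{uniformly in }\rho .
\end{equation}

\begin{lemma}\label{lm:H2}
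Let $\varphi>0$ be a weight with $\varphi(x)\eqsim\varphi(x')$ whenever $|x-x'|\le r(x)/2$. Then, with $w=\Pi_\beta u$,
\begin{align*}
\int_\Omega a\varphi r^2|\nabla^2u|^2&\lesssim\int_\Omega a\varphi\big(|\nabla u|^2+r^2g^2\big),\\
\int_{U_E''}a\varphi r^2|\nabla^2w|^2&\lesssim\int_{U_E'}a\varphi\big(|\nabla w|^2+r^2|\Pi_\beta g|^2\big).
\end{align*}
\end{lemma}

\begin{proof}
Distinct faces intersect only in $\Sigma$. Hence, for a small fixed $c$, each ball $B=B(x,c\,r(x))$ meets at most one face of $\T_0$, and $B\cap\Omega\subset U_E'$ if $x\in U_E''$. It suffices to prove
\[
\|\nabla^2u\|_{0,a,B/8}\lesssim r(x)^{-1}|u|_{1,a,B}+\|g\|_{0,a,B}
\]
and to sum over a Whitney covering. If $B/4$ meets no face, this is the interior estimate for the Laplacian. Otherwise we recenter the ball on the face. For a boundary face we use the half-ball estimate with a homogeneous Dirichlet or Neumann condition.

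For an interior face $\{x_d=0\}$ with coefficients $a_\pm$, put $u_\pm(x',x_d)=u(x',\pm x_d)$ for $x_d>0$, and
\[
u_e=\frac{a_+u_++a_-u_-}{a_++a_-},\qquad u_o=u_+-u_- .
\]
These functions solve Poisson equations on the half ball, with a homogeneous Neumann and Dirichlet condition, respectively. The identity
\[
a_+u_+^2+a_-u_-^2=(a_++a_-)u_e^2+\frac{a_+a_-}{a_++a_-}u_o^2
\]
holds also for the derivatives and the right-hand sides. The two half-ball estimates therefore add up to the claim, with a constant independent of $a_\pm$. The proof for $w$ is the same, by \eqref{eq:local}.
\end{proof}

\begin{lemma}\label{lm:vertex}
Let $0<\sigma<1$. With constants that depend also on $\sigma$,
\[
\int_\Omega a\big(R^{-\sigma}|\nabla u|^2+R^{-1-\sigma}r^{-1}u^2\big)\lesssim1,\qquad
\int_{U_E'}aR^{2-\sigma}|\nabla^2P_Eu|^2\lesssim1 .
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:vertex}
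\int_\Omega a\big(R^{-\sigma}|\nabla u|^2+R^{-2-\sigma}u^2\big)\lesssim1 .
\end{equation}
This is trivial in 2D. In 3D, take a vertex $q$ and put $Q=|x-q|^2+\epsilon$ with $0<\epsilon<1$. A direct computation gives
\[
\Delta Q^{-\sigma/2}\le-\sigma(1-\sigma)Q^{-1-\sigma/2}.
\]
Apply \eqref{eq:id} with $\zeta$ equal to $Q^{-\sigma/2}$ times a fixed radial cut-off with small support about $q$. The terms that contain derivatives of the cut-off are $\lesssim\|u\|_{0,a}^2$. Since $|x-q|^{-2\sigma}\in L^{3/2}$ and $H^1(T)\subset L^6(T)$ for $T\in\T_0$, the source term is $\lesssim\|g\|_{0,a}\|u\|_{1,a}$. Letting $\epsilon\to0$ proves \eqref{eq:vertex}.

In both dimensions $r^{-1}\in L^{3/2}$, so $\int_Tr^{-1}u^2\lesssim\|u\|_{H^1(T)}^2$. In 3D, the same inequality and scaling give
\[
\int_D(R/r)u^2\lesssim\int_D\big(u^2+R^2|\nabla u|^2\big)
\]
on the small dyadic shells $D\subset T$ about a vertex of $T$. We multiply by $a$ and by the size of $R^{-2-\sigma}$ on $D$, sum, and use \eqref{eq:vertex}. This proves the first claim.

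For the second claim we may assume $E\not\subset\Gamma_D$. Extend $P_Eu$ to $W_E$ by rotation. Then $-\Delta P_Eu=P_Eg$ in $W_E$. Indeed, \eqref{eq:weak} gives this for test functions independent of $\theta$, and a general test function may be averaged over rotations. For integrands independent of $\theta$, the integral $\int_{U_E}a\,(\cdot)$ is a constant multiple of $\int_{W_E}(\cdot)$. The claim now follows from \eqref{eq:vertex} and the interior $H^2$ estimate on balls of radius $\eqsim R$.
\end{proof}

\subsection{A Logarithmic Energy Estimate}
The next theorem is the main result of this section.

\begin{theorem}\label{th:log}
Let $E$ be a ridge, $0<\beta\le1/4$, and $w=\Pi_\beta u$. Then, uniformly in $\beta$ and $s>0$,
\begin{equation}\label{eq:log}
\int_{U_E'}a\,\frac{\sinh\beta t}{\beta}\,|\nabla w|^2\lesssim1,\qquad
\int_{U_E'\cap\{s<t<2s\}}a\,\frac{w^2}{r^2}\lesssim s\,e^{-\beta s}.
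\end{equation}
\end{theorem}

\begin{proof}
Let $\gamma$ equal $1$ on $[0,s]$, decrease linearly to $0$ on $[s,2s]$, and vanish afterwards. Define
\[
\omega(t)=\int_0^t\gamma(t')\cosh(\beta t')\,dt' .
\]
Since $\gamma$ is nonincreasing, $\omega(t)\ge\gamma(t)\sinh(\beta t)/\beta$. Therefore
\begin{equation}\label{eq:omega}
\omega''\le\beta^2\omega-s^{-1}\cosh(\beta t)\,\mathbf 1_{(s,2s)},\qquad
0\le\omega,\ \omega'\le(1+t)e^{t/4}\lesssim r^{-1/2}.
\end{equation}
The function $\omega(t)$ is constant near the axis, so $\zeta=\chi\,\omega(t)$ is admissible in \eqref{eq:id}. By \eqref{eq:chi},
\[
\Delta\zeta=\chi r^{-2}\omega''-2r^{-1}\omega'\partial_r\chi+\omega\Delta\chi
\le\chi r^{-2}\omega''+CR^{-2}r^{-1/2}.
\]
By \eqref{eq:parseval}, we have $\beta^2\int a\zeta r^{-2}w^2\le\int a\zeta|\nabla w|^2<\infty$. The term $\beta^2\omega$ in \eqref{eq:omega} can thus be absorbed into the left side of \eqref{eq:id}. What remains is
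\[
\int a\chi\omega|\nabla w|^2+\frac1s\int_{s<t<2s}a\chi\cosh(\beta t)\frac{w^2}{r^2}
\lesssim\int_{U_E}ar^{-1/2}\big(|\Pi_\beta g|\,|w|+R^{-2}w^2\big).
\]
We have $r\lesssim R\eqsim b_E\lesssim1$, and $\Pi_\beta$ is a contraction for weights independent of $\theta$. Hence the right side is bounded by a constant times
\[
\|g\|_{0,a}^2+\int_\Omega aR^{-3/2}r^{-1}u^2 .
\]
This is $\lesssim1$ by Lemma~\ref{lm:vertex} with $\sigma=1/2$. Letting $\rho\to0$ gives the second estimate. Letting also $s\to\infty$ gives the first.
\end{proof}

\subsection{Truncation near the Ridges}
We now remove the angular oscillation of $u$ close to the ridges. Fix a smooth function $\eta\in[0,1]$ with $\eta=0$ on $(-\infty,1]$ and $\eta=1$ on $[2,\infty)$. On $U_E$ put $\eta_E=\eta(t/s)$, and extend it by zero. With $\rho=e^{-s/2}$, define
\[
u_s=\xi_\rho\Big(u-\sum_E\eta_Ew_E\Big).
\]
Where $\xi_\rho\eta_E\neq0$ we have $r\le\rho^2\le\rho R$. Hence there is a constant $s_0\ge1$ such that, for $s\ge s_0$, the function $\xi_\rho\eta_E$ is smooth and vanishes outside $U_E''$. In particular $u_s\in H^1_D$. On $U_E$ we have $|\nabla^j\eta_E|\lesssim s^{-1}r^{-j}\mathbf 1_{\{s<t<2s\}}$ for $j=1,2$.

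\begin{lemma}\label{lm:trunc}
For $s\ge s_0$, the function $u_s$ belongs to $H^2(T)$ for all $T\in\T_0$, and
\[
\|u-u_s\|_{1,a}^2\lesssim\Phi(s/2),\qquad \|\nabla^2u_s\|_{0,a}\lesssim e^{4s}.
\]
\end{lemma}

\begin{proof}
Theorem~\ref{th:log} with $\beta=\alpha$, the bound $\sinh x\gtrsim xe^{x/2}$, and \eqref{eq:Phi} give
\begin{equation}\label{eq:tail}
\int_{U_E'\cap\{t>s\}}a|\nabla w_E|^2+\frac1{s^2}\int_{U_E'\cap\{s<t<2s\}}a\frac{w_E^2}{r^2}
\lesssim s^{-1}e^{-\alpha s/2}\lesssim\Phi(s/2).
\end{equation}
Write $u-u_s=(1-\xi_\rho)u+\sum_E\xi_\rho\eta_Ew_E$. Estimate \eqref{eq:tail} controls $\xi_\rho\nabla(\eta_Ew_E)$. By Lemma~\ref{lm:vertex} with $\sigma=1/2$, the other contributions to $\|u-u_s\|_{1,a}^2$ are bounded by a constant times
\[
\int_{\{\xi_\rho\neq1\}}a\big(|\nabla u|^2+R^{-2}u^2\big)+\int_{\{t>s\}}au^2\lesssim\rho^{1/2}+e^{-s}\lesssim e^{-s/4}.
\]
Since $\alpha\le1/4$, this is $\lesssim\Phi(s/2)$.

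For the second bound write $u_s=\xi_\rho(1-\sum_E\eta_E)u+\sum_E\xi_\rho\eta_EP_Eu$. The derivatives of order $j\le2$ of all the multipliers are $\lesssim e^{2js}$. The first multiplier is supported where $r\gtrsim e^{-2s}$, and the others in $U_E'\cap\{R\ge\rho\}$. Now apply Lemma~\ref{lm:H2} with $\varphi=1$, and Lemma~\ref{lm:vertex}.
\end{proof}

\section{Approximation on Bisection Grids}\label{sec:upper}

In this section we apply \eqref{eq:interp} to truncations of the solution. From now on, $\delta_0>0$ is a sufficiently small constant.

\subsection{Uniform Grids}

\begin{theorem}\label{th:uniform}
Let $d=2$ or $3$. There is $c>0$ such that, for every coefficient and every $L\ge1$,
\[
\err(a,\overline\T_L)^2\le\Phi(cL)\le\frac1{cL}.
\]
\end{theorem}

\begin{proof}
Choose $s$ with $e^{5s}=2^{L/d}$. If $s\ge s_0$, then Lemma~\ref{lm:trunc} and \eqref{eq:interp} give
\[
\err(a,\overline\T_L)^2\lesssim\Phi(s/2)+e^{-2s}\lesssim\Phi(s/2).
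\]
If $s<s_0$, the same bound holds because $\err\le1$. By \eqref{eq:Phi}, the constant can be moved into the argument of $\Phi$.
\end{proof}

\subsection{Graded Grids in Two Dimensions}
We place about $1+\delta^{-2}m(j)$ elements in the annulus $\{j<t<j+1\}$, for a suitable density $m$.

\begin{lemma}\label{lm:graded}
Let $d=2$, $0<\delta\le1/2$ and $s\ge s_0$. Let $m\in C^1[0,\infty)$ satisfy $0<m\lesssim1$, $m(0)\gtrsim1$ and $|m'|\le m$. There is a grid $\T\in\mathbb T$, determined by $m$, $s$ and $\delta$, with
\[
N(\T)\lesssim s+\delta^{-2}\int_0^{2s}m\,dt,\qquad L(\T)\lesssim s+|\log\delta| .
\]
It satisfies $\err(a,\T)^2\lesssim\delta^2+\Phi(s/2)$ for every coefficient whose normalized solutions obey
\begin{equation}\label{eq:density}
\int_{U_E'}\frac{a\,|\nabla w_E|^2}{m(t)}\lesssim1\qquad\text{for all ridges }E .
\end{equation}
\end{lemma}

\begin{proof}
Put $n=1+\delta^{-2}m$. Starting from $\T_0$, mark and refine until every element satisfies
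\begin{equation}\label{eq:mesh}
h_\tau\le\delta,\qquad h_\tau^2\le\frac{r(x)^2}{n(t(x))}\quad\text{for all }x\in\tau\text{ with }0\le t(x)\le2s .
\end{equation}
We count the elements, of all generations, that violate \eqref{eq:mesh}. There are $O(\delta^{-2})$ with $h_\tau>\delta$. Suppose that the second condition fails at a point with $j\le t<j+1$, where $j$ is an integer.

If $h_\tau\le e^{-j}$, then $\tau$ lies within $2e^{-j}$ of $\Sigma$ and $h_\tau^2\gtrsim e^{-2j}/n(j)$. Comparing areas and summing over the generations, we find $O(n(j))$ such elements. If $h_\tau>e^{-j}$, then $\operatorname{dist}(\tau,\Sigma)<h_\tau$ and $h_\tau>e^{-2s}$. For all $j$ together, this allows $O(1)$ elements in each of $O(s)$ generations.

The bound for $N(\T)$ now follows from (B3). Every marked element has $h_\tau\gtrsim\delta e^{-2s}$, so (B2) gives the bound for $L(\T)$.

By Lemma~\ref{lm:trunc} and \eqref{eq:interp}, it remains to estimate $\|h\nabla^2u_s\|_{0,a}^2$. Outside $\bigcup_EU_E''$ we have $u_s=u$ and $r\gtrsim1$, so Lemma~\ref{lm:H2} gives a contribution $\lesssim\delta^2$. On $U_E''$ we have $u_s=P_Eu+(1-\eta_E)w_E$. The first term contributes $\lesssim\delta^2$ by Lemma~\ref{lm:vertex}. The second vanishes for $t\ge2s$, and \eqref{eq:mesh} gives
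\[
h^2\big|\nabla^2\big((1-\eta_E)w_E\big)\big|^2\lesssim
\frac{\delta^2r^2}{m(t)}|\nabla^2w_E|^2+\frac{\mathbf 1_{\{s<t<2s\}}}{s^2}\Big(|\nabla w_E|^2+\frac{w_E^2}{r^2}\Big).
\]
The last term is controlled by \eqref{eq:tail}. Since $m(t)\gtrsim e^{-t}=r$, Lemma~\ref{lm:H2} with $\varphi=1/m(t)$ and \eqref{eq:density} yield
\begin{equation}\label{eq:wH2}
\int_{U_E''}\frac{a\,r^2|\nabla^2w_E|^2}{m(t)}\lesssim1 .
\end{equation}
This completes the proof.
\end{proof}

\begin{theorem}\label{th:2d}
Let $d=2$ and $0<\delta\le\delta_0$.
\begin{enumerate}
\item For every coefficient there is $\T\in\mathbb T$ with $\err(a,\T)\le\delta$, $N(\T)\lesssim\delta^{-2}$ and $L(\T)\lesssim\ell(\alpha,\delta)$.
\item There is one grid $\T\in\mathbb T$ with $N(\T)\lesssim\delta^{-2}|\log\delta|$ such that $\err(a,\T)\le\delta$ for all coefficients.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:ell} it is enough to achieve $\err\lesssim\delta$. For (2), take $m(t)=1/(1+t)$ and $s=2\delta^{-2}$ in Lemma~\ref{lm:graded}. Condition \eqref{eq:density} follows from \eqref{eq:log}, because $\sinh(\alpha t)/\alpha\ge t$.

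For (1), let $\Lambda$ consist of $1/4$ and of all exponents below $1/4$. Take
\[
m(t)=\sum_{\lambda\in\Lambda}\lambda e^{-\lambda t/2},\qquad s=2\ell(\alpha,\delta).
\]
By Lemma~\ref{lm:exp}, $\int_0^\infty m\,dt=2\,\#\Lambda\lesssim1$. In view of \eqref{eq:ell}, we only have to verify \eqref{eq:density}.

Split $w_E$ into $\Pi_{1/4}u$ and a bounded number of terms $y(t)\mu(\theta)$ with exponents $\lambda<1/4$. Since $1/m\le4e^{t/8}$, the first part is covered by Theorem~\ref{th:log} with $\beta=1/4$. For each of the other terms, on the half line $t>-\log c_0$,
\[
-y''+\lambda^2y=F,\qquad \int e^{2t}F^2\,dt\le1,\qquad \int e^{-2t}y^2\,dt\le1,
\]
where $F=e^{-2t}\int_{S_E}ag\mu\,d\theta$. The function $Z=y'+\lambda y$ is square integrable by \eqref{eq:parseval}, and $Z'=\lambda Z-F$. Therefore
\[
|Z(t)|=\Big|\int_t^\infty e^{\lambda(t-t')}F(t')\,dt'\Big|\le e^{-t}.
\]
Thus $(e^{\lambda t}y)'=e^{\lambda t}Z$ has $L^1$ norm $\lesssim1$. Also $|y|\lesssim1$ at some point of the first unit interval. It follows that $|y|\lesssim e^{-\lambda t}$, and hence $|y'|+\lambda|y|\lesssim\lambda e^{-\lambda t}+e^{-t}$. The contribution of this term to \eqref{eq:density} is
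\[
\int\frac{y'^2+\lambda^2y^2}{m}\,dt\lesssim\int_0^\infty\big(\lambda e^{-3\lambda t/2}+e^{-t}\big)\,dt\lesssim1 .\qedhere
\]
\end{proof}

\begin{remark}
The last density is integrable. Combining \eqref{eq:wH2} with the Cauchy--Schwarz inequality and Lemmas~\ref{lm:H2} and~\ref{lm:vertex}, we obtain in 2D the uniform regularity estimate
\[
\|a^{1/2}\nabla^2u\|_{L^1(\Omega)}\lesssim\|u\|_* .
\]
If $\T_0$ admits a checkerboard, then $L^1$ cannot be replaced by any $L^q$ with $q>1$. Indeed, $\nabla^2(r^\lambda\mu)\notin L^q$ for small $\lambda$.
\end{remark}

\subsection{Graded Grids in Three Dimensions}
Lemma~\ref{lm:vertex} holds for every coefficient. Consequently the vertices alone cannot spoil the optimal rate.

\begin{theorem}\label{th:3d}
Let $d=3$ and $\beta>1/3$. If the exponents of all edges of $\T_0$ are at least $\beta$, then $N(a,\delta)\le C_\beta\,\delta^{-3}$ for $0<\delta\le1$, with $C_\beta$ independent of $a$.
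\end{theorem}

\begin{proof}
In this proof the constants may depend on $\beta$, and we may assume that $\delta$ is small. Fix $\sigma$ with $2/3<\sigma<\min(1,2\beta)$, and put $\psi=\chi\min(r^{-\sigma/2},k)$. We have $w_E=\Pi_\beta u$. Testing \eqref{eq:local} with $\psi^2w_E$ and using \eqref{eq:parseval}, we get
\[
\beta^2\int a\frac{\psi^2w_E^2}{r^2}\le\int a|\nabla(\psi w_E)|^2=\int a\psi^2w_E\,\Pi_\beta g+\int aw_E^2|\nabla\psi|^2 .
\]
Here $\psi\le r^{-1}$, and \eqref{eq:chi} gives $|\nabla\psi|^2\le\frac14\sigma^2r^{-2}\psi^2+CR^{-1-\sigma}r^{-1}$. Since $\sigma<2\beta$, Young's inequality and Lemma~\ref{lm:vertex} show that all terms are bounded. Let $k\to\infty$ and $\chi\to1$ on $U_E'$. Together with Lemma~\ref{lm:H2} (for $\varphi=r^{-\sigma}$ and $\varphi=R^{-\sigma}$) and Lemma~\ref{lm:vertex}, this gives, for $j=0,1,2$,
\begin{equation}\label{eq:power}
\int_{U_E''}a\Big(\frac{|\nabla^jw_E|^2}{r^{2+\sigma-2j}}+\frac{|\nabla^jP_Eu|^2}{R^{2+\sigma-2j}}\Big)
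+\int_{\Omega\setminus\bigcup_{E'}U_{E'}''}a\frac{|\nabla^ju|^2}{R^{2+\sigma-2j}}\lesssim1 .
\end{equation}

Put $\rho=\delta^{2/\sigma}$ and $\tilde\eta_E=1-\eta(r/\rho)$ on $U_E$. Choose a constant $K\ge1$ so large that $\xi_{K\rho}\tilde\eta_E$ vanishes outside $U_E''$, and define $\tilde u=\xi_{K\rho}(u-\sum_E\tilde\eta_Ew_E)$. On $U_E''$ this function equals $\xi_{K\rho}P_Eu+\xi_{K\rho}(1-\tilde\eta_E)w_E$. The first multiplier is supported in $\{R\ge\rho\}$ and has derivatives $O(R^{-j})$. The second is supported in $\{r\ge\rho\}$ and has derivatives $O(r^{-j})$. The product rule and \eqref{eq:power} therefore give
\[
\|u-\tilde u\|_{1,a}^2\lesssim\rho^\sigma=\delta^2,\qquad \int_\Omega a(r+\rho)^{2-\sigma}|\nabla^2\tilde u|^2\lesssim1 .
\]

Mark and refine until $h\le\delta(r+\rho)^{1-\sigma/2}$ everywhere. Then $\err\lesssim\delta$ by \eqref{eq:interp}. A marked element has $h_\tau>\rho$, so it lies within $2(h_\tau/\delta)^{2/(2-\sigma)}$ of $\Sigma$. The generation with mesh size $\eqsim H$ thus contains
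\[
\lesssim H^{-3}\min\big\{1,(H/\delta)^{4/(2-\sigma)}\big\}
\]
marked elements. Since $4/(2-\sigma)>3$, the sum over all generations is $\lesssim\delta^{-3}$. Property (B3) completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

For small $\lambda$, the function $r^\lambda$ stays close to $1$ over many generations and still vanishes at $r=0$. We first quantify how badly a piecewise polynomial imitates this.

\subsection{A One-Dimensional Lemma}

\begin{lemma}\label{lm:1d}
Fix $r_0\in(0,1)$, and let $0<\lambda\le1/2$, $0<H\le r_0$ and $p\ge1$. Let $y$ be Lipschitz on $[0,r_0]$ with $y(0)=0$, and suppose that $y$ is a polynomial of degree at most $p$ on $[0,H]$. Put $e(r)=r^\lambda-y(r)$ and $\rho=H/(48p^2)^2$. Then, with constants depending only on $r_0$,
\[
\int_0^{r_0}e'^2\,r\,dr\gtrsim\lambda\rho^{2\lambda},\qquad
\int_0^{r_0}(e'^2+e^2)\,r\,dr\gtrsim\frac{\rho^{2\lambda}}{|\log\rho|}.
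\]
\end{lemma}

\begin{proof}
Let $X^2=\int_0^{r_0}e'^2r\,dr$, $M=\max_{[0,H]}|y'|$ and $A=\sqrt{\lambda/2}\,\rho^\lambda$. By Markov's inequality, $|y'|\ge M/2$ on a subinterval of $[0,H]$ of length $H/(4p^2)$. Hence
\[
M\le\frac{12p^2}{H}\Big(\int_0^Hy'^2r\,dr\Big)^{1/2}\le\frac{12p^2}H\big(X+\sqrt{\lambda/2}\,H^\lambda\big).
\]
Since $12p^2\rho/H=\frac14(\rho/H)^{1/2}$ and $\lambda\le1/2$, this implies $\rho M\le(X+A)/4$. On the other hand, $A$ is the norm of $(r^\lambda)'$ in $L^2((0,\rho),r\,dr)$, so $A\le X+\rho M$. Thus $A\le2X$, which is the first claim, and $\rho M\le X$.

For $r\in(r_0/2,r_0)$ we now have
\[
\rho^\lambda\le|y(\rho)|+|e(\rho)|\le X+|e(r)|+X|\log\rho|^{1/2}.
\]
Squaring and integrating over $r$ proves the second claim.
\end{proof}

\subsection{Grids Adapted to the Solution}

\begin{theorem}\label{th:lower}
Suppose that a ridge $E$ has an exponent $\lambda\le1/2$. There is a solution $u$ with $\|u\|_*\lesssim1$ that has the following property. For every $\T\in\mathbb T$, and every $v\in H^1_D$ that is piecewise polynomial of degree at most $p$ on $\T$,
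\[
|u-v|_{1,a}^2\gtrsim\lambda\,e^{-C\lambda D},\qquad \|u-v\|_{1,a}^2\gtrsim D^{-1}e^{-C\lambda D}.
\]
Here $D=1+L(\T)+\log p$ if $d=2$, and $D=1+\log N(\T)+\log p$ if $d=3$.
\end{theorem}

\begin{proof}
Fix one cut-off $\chi$ as in Section~\ref{sec:reg}. We choose it equal to $1$ on a cylinder $\{r<r_0,\ z\in I_0\}$, or on a disc $\{r<r_0\}$ in 2D. Let $\mu$ be a normalized eigenfunction for $\lambda$, and put
\begin{equation}\label{eq:sing}
u=\chi\,r^\lambda\mu(\theta).
\end{equation}
The function $r^\lambda\mu$ has finite energy and solves the homogeneous equation off the axis, which has capacity zero. Hence $u$ solves \eqref{eq:weak} with
\[
g=-(2\lambda r^{\lambda-1}\partial_r\chi+r^\lambda\Delta\chi)\,\mu .
\]
By \eqref{eq:chi} we have $|u|+|g|\lesssim|\mu|$, so $\|u\|_*\lesssim1$.

Let $y(r,z)=\int_{S_E}av\mu\,d\theta$. Since $v$ is continuous, and either $\int_{S_E}a\mu\,d\theta=0$ or $v=0$ on $E$, we have $y(0,z)=0$. By \eqref{eq:parseval}, the quantities $|u-v|_{1,a}^2$ and $\|u-v\|_{1,a}^2$ dominate the two integrals of Lemma~\ref{lm:1d}. In 3D these are integrated over $z\in I_0$. It remains to find an admissible $H$.

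In 2D, each radial segment of length $H=c\,2^{-L(\T)/2}$ that starts at $E$ lies in one element, by (B1).

In 3D, the edge $E$ carries at most $N+1$ nodes, where $N=N(\T)$. Hence at least half of $I_0$ consists of points $z$ whose distance from all these nodes is at least $|I_0|/(8N)$. Consider a tetrahedron that contains such a point. By (B1), its two faces that do not contain the point are at distance $\gtrsim1/N$ from it. Each radial segment of length $H=c/N$ that starts at this point therefore lies in one element.

In both cases $y(\cdot,z)$ is a polynomial of degree at most $p$ on $[0,H]$. Lemma~\ref{lm:1d} applies, with $|\log\rho|\lesssim D$.
\end{proof}

We also need the usual saturation bound. It rests on the following observation. Suppose that $|\nabla u(x)-\nabla u(x')|\ge K|x-x'|$ on a measurable set $G\subset\mathbb R^d$, and that $\nabla v$ is constant on each set of a partition $G_1,\dots,G_n$ of $G$. Then
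\begin{equation}\label{eq:sat}
\begin{split}
\int_G|\nabla(u-v)|^2&\ge\sum_i\frac{K^2}{2|G_i|}\int_{G_i}\!\int_{G_i}|x-x'|^2\,dx\,dx'\\
&\gtrsim K^2\sum_i|G_i|^{1+2/d}\ge K^2|G|^{1+2/d}n^{-2/d}.
\end{split}
\end{equation}

\begin{lemma}\label{lm:smooth}
For every coefficient there is a solution with $\|u\|_*\lesssim1$ such that $|u-u_\T|_{1,a}\gtrsim N(\T)^{-1/d}$ for all $\T\in\mathbb T$.
\end{lemma}

\begin{proof}
Fix $T\in\T_0$ and a smooth function $\phi$ that is supported in the interior of $T$ and equals $|x|^2$ on a ball $G$. Take $u=(a|_T)^{-1/2}\phi$ and apply \eqref{eq:sat}.
\end{proof}

\subsection{Grids Independent of the Coefficient}
The logarithm in Theorem~\ref{th:2d}(2) is necessary.

\begin{theorem}\label{th:oblivious}
Let $d=2$, and let $\T_0$ admit a checkerboard. For every $\T\in\mathbb T$ of sufficiently large size $N$, there are a coefficient $a_\varepsilon$ and a solution with $\|u\|_*\lesssim1$ such that
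\[
|u-u_\T|_{1,a}^2\gtrsim N^{-1}\log N .
\]
\end{theorem}

\begin{proof}
Fix an integer $j_0\ge8$ with $e^{-j_0}<r_0$. For $j\ge j_0$, let $n_j$ be the number of elements that meet the annulus $A_j=\{j<t<j+1\}$ about $E_0$. Only $O(1)$ elements contain $E_0$. Every other element satisfies $h_\tau\lesssim\operatorname{dist}(\tau,E_0)$ and so meets $O(1)$ annuli. Thus $\sum_{j=j_0}^Nn_j\lesssim N$.

For $\lambda\in(0,1/4]$, choose $a_\varepsilon$ by Lemma~\ref{lm:exp} and $u$ by \eqref{eq:sing}. Identify the plane with $\mathbb C$ and $E_0$ with $0$. On each initial element $T\ni E_0$ we have $r^\lambda\mu=\operatorname{Re}(c_Tx^\lambda)$ for some $c_T\in\mathbb C$. The normalization of $\mu$ forces $a|_T\,|c_T|^2\ge1/(2\pi)$ for some $T$.

On $T\cap A_j$, the gradient of $u$ is the complex conjugate of $c_T\lambda x^{\lambda-1}$. Since the angle of $T$ is less than $\pi$, we may use \eqref{eq:sat} on this set with $K\eqsim|c_T|\lambda e^{(2-\lambda)j}$. This gives
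\[
|u-u_\T|_{1,a}^2\gtrsim\Psi(\lambda):=\sum_{j=j_0}^N\frac{\lambda^2e^{-2\lambda j}}{n_j}.
\]
Integrating the $j$th term over $[1/j,2/j]$ and using the Cauchy--Schwarz inequality, we obtain
\[
\int_{1/N}^{1/4}\Psi(\lambda)\frac{d\lambda}\lambda\gtrsim\sum_{j=j_0}^N\frac1{j^2n_j}
\ge\frac{\big(\sum_{j=j_0}^N1/j\big)^2}{\sum_{j=j_0}^Nn_j}\gtrsim\frac{\log^2N}N .
\]
The measure $d\lambda/\lambda$ of the interval is at most $\log N$. Hence $\Psi(\lambda)\gtrsim N^{-1}\log N$ for some $\lambda$.
\end{proof}

\section{Optimal Grids and Multilevel Preconditioners}\label{sec:main}

We can now answer the question of the introduction.

\subsection{Depth and Size}

\begin{theorem}\label{th:main}
For every positive coefficient that is constant on the elements of $\T_0$, and for $0<\delta\le\delta_0$,
\begin{align*}
L(a,\delta)&\eqsim\alpha^{-1}\log(1+\alpha\delta^{-2})&&(d=2,3),\\
N(a,\delta)&\eqsim\delta^{-2}&&(d=2),\\
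\log N(a,\delta)&\eqsim\alpha^{-1}\log(1+\alpha\delta^{-2})&&(d=3).
\end{align*}
In each dimension, one grid attains both upper bounds. Each lower bound is realized by a single right-hand side, so it persists if the grid may depend on $f$.
\end{theorem}

\begin{proof}
In 2D the upper bounds are Theorem~\ref{th:2d}(1). In 3D they follow from Theorem~\ref{th:uniform} with $L=\lceil\ell(\alpha,\delta)/c\rceil$. The bound $N(a,\delta)\gtrsim\delta^{-2}$ in 2D follows from Lemma~\ref{lm:smooth}.

Let $D$ be as in Theorem~\ref{th:lower} with $p=1$. We claim that
\[
\err(a,\T)^2\gtrsim D^{-1}e^{-C\alpha D}.
\]
If $\alpha<1/4$, this is Theorem~\ref{th:lower} with $\lambda=\alpha$. If $\alpha=1/4$, it follows from Lemma~\ref{lm:smooth}, because $\log N(\T)\lesssim D$. By \eqref{eq:Phi} we conclude that $\err(a,\T)^2\ge\Phi(C'D)$. Thus $\err(a,\T)\le\delta$ implies $C'D\ge\ell(\alpha,\delta)$. Since $D\lesssim1+L(\T)$, and $\ell(\alpha,\delta)\gtrsim|\log\delta_0|$ is large, the remaining lower bounds follow.
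\end{proof}

\begin{theorem}\label{th:worst}
Let $\T_0$ admit a checkerboard, and put $\mathcal E=|u-u_\T|_{1,a}/\|u\|_*$. On the uniform grids $\overline\T_L$ with $L\ge1$, we have $\sup_{a,f}\mathcal E\eqsim L^{-1/2}$. For all sufficiently large $N$,
\begin{align*}
\sup_{a,f}\ \inf_{N(\T)\le N}\mathcal E&\eqsim
\begin{cases}N^{-1/2},&d=2,\\(\log N)^{-1/2},&d=3,\end{cases}\\
\inf_{N(\T)\le N}\ \sup_{a,f}\mathcal E&\eqsim
\begin{cases}(N/\log N)^{-1/2},&d=2,\\(\log N)^{-1/2},&d=3.\end{cases}
\end{align*}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorems~\ref{th:uniform} and~\ref{th:2d}.

For the lower bounds, let $\overline D$ bound the quantity $D$ of Theorem~\ref{th:lower} on the class of grids considered. We may take $\overline D\eqsim L$ for $\overline\T_L$. For the grids of size at most $N$, we may take $\overline D=1+N$ in 2D and $\overline D=1+\log N$ in 3D. Choose $a_\varepsilon$ with the exponent $\lambda=1/(2\overline D)$. Theorem~\ref{th:lower} then provides one solution with $\mathcal E^2\gtrsim1/\overline D$ on all these grids.

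The remaining bound in 2D is Theorem~\ref{th:oblivious}. Grids of bounded size are covered by Lemma~\ref{lm:smooth}.
\end{proof}

\begin{remark}
Under the same hypothesis, higher order elements do not improve the first pair of rates. For degree $p$, the same argument gives the lower bounds $(N+\log p)^{-1/2}$ in 2D and $(\log N+\log p)^{-1/2}$ in 3D.
\end{remark}

\subsection{Consequences for Multilevel Preconditioners}
For their BPX and $V$-cycle preconditioners, the authors of \cite[Section~5]{CHXZ} prove $\kappa_{m_0}\lesssim L(\T)^2$. Here $\kappa_{m_0}$ is the condition number after removal of the $m_0$ smallest eigenvalues. On the grids of Theorem~\ref{th:main}, this bound becomes
\[
\kappa_{m_0}\lesssim\alpha^{-2}\log^2(1+\alpha\delta^{-2}),
\]
and no grid of the same accuracy makes it smaller in order. If $\alpha\gtrsim1$, the right side is comparable to $|\log\delta|^2$, uniformly in the jump.

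For the checkerboard $a_\varepsilon$ with $\delta^4\le\varepsilon$, however, every grid of accuracy $\delta\le\delta_0$ has
\[
L(\T)^2\gtrsim\varepsilon^{-1}=J(a_\varepsilon).
\]
The estimate is then no better than the bound $O(J(a))$ that one obtains by ignoring the coefficient and using an optimal Poisson preconditioner \cite{CNX}. For $\varepsilon=\delta^4$ we find $L(a,\delta)\eqsim N(a,\delta)$ in 2D, and $N(a,\delta)\ge\exp(c\sqrt{J(a)})$ in 3D. These statements concern the grids and the estimate. They are not lower bounds for iteration counts.

\begin{remark}
The geometry tested in \cite[Section~6]{CHXZ} is of the favorable kind. It consists of two cubes that touch at one vertex inside a larger cube. Exponents below $1$ can occur only at the edges of the small cubes, where there are two sectors with angles $\pi/2$ and $3\pi/2$.

An eigenfunction that is odd about the bisectors vanishes at one end of each half sector, so its exponent is at least $2/3$. If $\mu$ is even and nonconstant, then $a\mu'$ is an odd eigenfunction for $1/a$ with the same exponent. For homogeneous boundary data, Theorem~\ref{th:3d} and Lemma~\ref{lm:smooth} therefore give $N(a,\delta)\eqsim\delta^{-3}$ for all values of the jump. This includes the values for which the coefficient is not quasi-monotone.
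\end{remark}

\section{Conclusion}
For scalar coefficients resolved by a fixed initial grid, and for homogeneous boundary data, we determined the depth of bisection that a prescribed accuracy requires. The constants do not depend on the coefficient. In two dimensions the optimal rate $N^{-1/2}$ survives arbitrary jumps, at the price of a depth that can be proportional to $N$. In three dimensions a checkerboard edge reduces the uniform rate to $(\log N)^{-1/2}$, whereas contacts at vertices do no harm.

Our grids are constructed a priori, and we make no claim about a particular adaptive loop. For general coefficients in three dimensions, it is $\log N$, and not $N$, that we determined up to constants. The lower bound there uses shape regularity. We leave open whether anisotropic grids attain $N^{-1/3}$ uniformly in the jumps.

\end{document}
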